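# Pipelining in Split Learning: From One Batch to Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** In split learning, each client visits its helper twice per batch, once for the forward pass and once for the backward pass. Ganian, Mc Inerney, and Tsigkari [INFOCOM 2026] gave a 5-approximation for the makespan of one batch. We study a round of $B$ identical batches with a fixed client-helper assignment, in which each client starts a batch as soon as it completes its previous one. The time per batch is at least the largest helper load, and at least the time that the slowest client needs on its own. We prove that a non-preemptive periodic timetable attains the larger of these bounds up to an additive $O(p_{\max}\log J)$, where $J$ is the number of clients and $p_{\max}$ is the length of the longest helper task. If each client's forward and backward times at the helper differ by a factor bounded away from 1, the additive term drops to $O(p_{\max})$. This is optimal up to a constant factor, even for preemptive, aperiodic schedules. Under the same condition and memory cardinality constraints, we obtain a polynomial-time algorithm with makespan at most $(1+1/B)\,\mathrm{OPT}+O(Bp_{\max})$. The main tool is a weighted, approximate analogue of M. Hall's theorem on differences in cyclic groups.

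## I. Introduction

Split Learning (SL) lets weak devices (*clients*) train a neural network by handing its middle layers to a *helper* [2]. Every batch passes through five tasks that alternate between the client and the helper. A helper serves many clients but processes one task at a time, so the training time depends on both the assignment and the schedule. Ganian, Mc Inerney, and Tsigkari [1], following earlier work such as [3], optimize these decisions for a single batch.

A training round, however, consists of many batches. In the variant of SL considered in [1], the helper keeps a separate copy of the middle layers for each client, and the models are aggregated only when the round ends. A client can therefore begin its next batch without waiting for the others, and no computed update changes. This raises the following question.

> *Once consecutive batches may overlap, does anything limit the speed of training besides the busiest helper and the slowest client?*

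The difficulty is that both limits can be tight at once. The helper then has no time to idle, and no client has time to wait. Each client becomes a rigid pattern of two intervals at a prescribed distance, and these patterns must be rotated so that they nearly tile a circle. Their lengths and distances are arbitrary. We show that a small amount of slack always suffices.

### A. Our Contributions

We call the many-batch problem SL-ROUND (see Section II). For a given assignment, let $\Lambda$ be the larger of the two bounds above.

We begin with what cannot be achieved. Running optimal single-batch schedules one after another can take almost $2\Lambda$ per batch. Even with overlap and preemption, $\Lambda+p_{\max}/10$ per batch can be necessary, however many clients there are (Theorem 1). We also observe that if all clients of a helper have the same two task lengths, then Hall's theorem [5] directly gives period $\Lambda+O(p_{\max})$ (Theorem 2).

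Our **first main contribution** handles arbitrary task lengths. The *imbalance* $\gamma$ of a helper is the total difference between its clients' forward and backward times, divided by its load. For every assignment and every helper, we compute in polynomial time a non-preemptive timetable of period

$$\Lambda+O\big(p_{\max}\log(2+\min\{1/\gamma,\,J\})\big)$$

(Theorem 4). The usual operation count puts a backward pass at twice the cost of a forward pass [4], which gives $\gamma=1/3$. The overhead is then a constant number of task lengths, whatever the number of clients and their delays. This matches Theorem 1. The proof rests on a theorem about spreading weighted pairs of points around a circle (Theorem 3).

Our **second main contribution** is an algorithm that also chooses the assignment, under memory cardinality constraints (Theorem 5). Its makespan is at most $(1+1/B)\,\mathrm{OPT}+O(Bp_{\max})$ if forward and backward times always differ by a factor bounded away from 1. In general, the additive term grows by a factor $O(\log J)$. Thus the approximation ratio tends to 1 for long rounds in which single helper tasks are sufficiently short relative to the time per batch.

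We do not determine whether the logarithm is necessary when $\gamma$ is close to 0.

### B. Related Work

For one batch, [1] gives a 5-approximation under cardinality constraints and rules out approximation schemes unless P = NP. It also notes, using [6], that one helper with unit tasks is already strongly NP-hard. Liu et al. [7] pipeline the micro-batches within a batch of SL. We are not aware of an earlier additive guarantee for SL across batches.

The closest mathematical work concerns objects of equal size. Hall's theorem [5] and the seating couples theorem of Preissmann and Mischler [8] place pairs with prescribed differences in a cyclic group without collisions. Barth, Guiraud, and Strozecki [9] and Guiraud and Strozecki [10] schedule periodic messages of equal length that cross a shared link once in each direction. Without buffering, the guarantees in [10] reach a link load of about $0.4$, or $0.618$ for unit messages. The Shortest-Longest rule of [9] sorts the messages by delay, and needs spare time equal to the whole range of the delays. We also sort by delay, but avoid this cost by winding the sorted list around the period several times.

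Bounds of the form "load plus a multiple of $p_{\max}$" are classical in shop scheduling [11]. There the multiple grows with the number of operations per job, whereas our clients have $2B$ helper tasks separated by long delays. Our rounding lemma uses the method of Beck and Fiala [12], with a merging of intervals in the spirit of Bohus [13]. For the assignment, we use the rounding of Shmoys and Tardos [14] unchanged.

## II. Problem Formulations

We use the notation of [1]. A bipartite graph $G=(\mathcal J,\mathcal I,\mathcal E)$ connects $J$ clients to $I$ helpers. An assignment $Y:\mathcal J\to\mathcal I$ is *feasible* if it uses only edges of $G$ and each set $Z_Y(i)=Y^{-1}(i)$ has at most $M_i$ clients.

### A. The Steps of a Training Round

A batch of client $j$ at helper $i$ consists of five consecutive tasks with non-negative integer lengths.

| Task | T1 | T2 | T3 | T4 | T5 |
|---|---|---|---|---|---|
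| Location | client | helper | client | helper | client |
| Length | $r_j$ | $p_{ij}$ | $\ell_j$ | $p'_{ij}$ | $r'_j$ |

Each client runs $B$ batches with these lengths and keeps its helper for the whole round. Client tasks start as soon as possible. In particular, the T1 of a batch starts when the client's previous T5 ends. A helper processes one task at a time. As in [1], preemption is allowed, although our algorithms do not use it. The *makespan* is the time at which the last T5 ends.

> **SL-ROUND**
>
> **Input:** The graph $G$, the capacities $M_i$, the times $r_j,p_{ij},\ell_j,p'_{ij},r'_j$, and a positive integer $B$.
>
> **Objective:** A feasible assignment and a schedule of $B$ batches per client with minimum makespan.

We denote the optimum by $\mathrm{OPT}_B$. The case $B=1$ is the problem SL-MAKESPAN of [1]. We assume that a feasible assignment exists and that $p_{\max}$, the largest $p_{ij}$ or $p'_{ij}$ on an edge, is positive.

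### B. Timetables and the Time per Batch

Let $\lambda_{ij}=r_j+p_{ij}+\ell_j+p'_{ij}+r'_j$. For an assignment $Y$, define

$$W_i=\sum_{j\in Z_Y(i)}(p_{ij}+p'_{ij}),\qquad \Lambda_i=\max\Big\{W_i,\ \max_{j\in Z_Y(i)}\lambda_{ij}\Big\},\qquad \gamma_i=\frac1{W_i}\sum_{j\in Z_Y(i)}|p_{ij}-p'_{ij}|.$$

Helpers with $W_i=0$ need no schedule, and we leave their $\gamma_i$ undefined. Let $\Lambda(Y)=\max_i\Lambda_i$, and let $\Lambda^\star$ be its minimum over feasible assignments. Clearly,

$$\mathrm{OPT}_B\ge B\Lambda^\star.\tag{1}$$

A *timetable of period $P$* for helper $i$, where $P$ is a positive integer, gives each $j\in Z_Y(i)$ integer start times $u_j$ for T2 and $v_j$ for T4. They must satisfy

$$u_j+p_{ij}+\ell_j\le v_j,\qquad v_j+p'_{ij}+r'_j+r_j\le u_j+P,\tag{2}$$

and the intervals $[u_j,u_j+p_{ij})$ and $[v_j,v_j+p'_{ij})$, together with all their translates by multiples of $P$, must be pairwise disjoint.

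A timetable completes $B$ batches by time $(B+1)P$. Indeed, shift $u_j$ and $v_j$ by a common multiple of $P$ so that $r_j\le u_j<r_j+P$. By (2), the last T5 of client $j$ then ends by time $u_j+BP-r_j$.

Throughout, we write $\kappa(\gamma,x)=\log_2(2+\min\{1/\gamma,x\})$, with $1/0=\infty$. All implicit constants are absolute.

## III. SL-ROUND: Lower Bounds and Identical Tasks

We first show that an additive term of order $p_{\max}$ per batch is unavoidable, both structurally and computationally. The second statement is inherited from unrelated machine scheduling.

**Theorem 1.** *The following hold even if $p'_{ij}=2p_{ij}$ on every edge.*

1. *For all integers $J\ge2$ and $s\ge1$, there is an instance with one helper, $J$ clients, $p_{\max}=4s$, and $\Lambda^\star=6Js$, such that $\mathrm{OPT}_1\ge2\Lambda^\star-7s$ and $\mathrm{OPT}_B\ge B(\Lambda^\star+p_{\max}/10)$ for every $B$.*
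2. *Fix $B$. Unless P = NP, no polynomial-time algorithm always achieves a makespan below $\mathrm{OPT}_B+\frac34Bp_{\max}$.*

*Proof.* For the first statement, let $M_1=J$ and give every client the lengths $(6Js-7s,\ 2s,\ s,\ 4s,\ 0)$. Then $W_1=\lambda_{1j}=6Js$. The helper cannot start before time $6Js-7s$, which gives the bound on $\mathrm{OPT}_1$.

Consider any schedule of $B$ batches, and write its makespan as $B\Lambda^\star+X$. The helper is idle for a total time $X$. Call a helper task *pending* from the moment it becomes available until it is completed, and let $n(\tau)$ count the tasks pending at time $\tau$. Each client has a pending task for a total time of at most $6sB+X$. Moreover, $n(\tau)\ge1$ during the $6sJB$ time units in which the helper works. Hence $\int\max\{n(\tau)-1,0\}\,d\tau\le JX$, and so

$$\int_{\{n(\tau)\ge2\}}n(\tau)\,d\tau\le2JX.\tag{3}$$

Each of the $JB$ tasks T3 occupies an interval $[u,u+s]$. Call this interval *empty* if the helper is idle throughout it. Distinct T2s end at distinct times, and the helper works just before each T3 begins. Thus the empty intervals have disjoint interiors, and there are at most $X/s$ of them.

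Suppose that $[u,u+s]$ is not empty. Then a task of another client is processed inside it. That task is pending over an interval of length at least $2s$, and hence for at least $s$ time units of $[u-2s,u]\cup[u+s,u+3s]$. Throughout this set, the T2 or the T4 of the batch under consideration is also pending. This batch therefore contributes at least $s$ to the integral in (3).

It follows that $JBs\le X+2JX$. Since $J\ge2$, we get $X\ge2Bs/5=Bp_{\max}/10$.

For the second statement, it is NP-hard to decide whether an instance of $R\,||\,C_{\max}$ with positive integer times $p_{ij}$ has makespan at most 2 [15]. Keep only the edges with $p_{ij}\le2$; we may assume that every job retains an edge. Set $p'_{ij}=2p_{ij}$, $M_i=J$, and $r_j=\ell_j=r'_j=0$. Then $p_{\max}\le4$. We have $\mathrm{OPT}_B\le6B$ for yes-instances and $\mathrm{OPT}_B\ge9B$ for no-instances, so such an algorithm would distinguish them. ∎

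For identical tasks, an overhead of $O(p_{\max})$ follows from Hall's theorem [5]. It states that if $\delta_1,\dots,\delta_N\in\mathbb Z_N$ sum to zero, then there is an ordering $x_1,\dots,x_N$ of $\mathbb Z_N$ in which the sums $x_j+\delta_j$ are distinct. Hall's proof finds the ordering in time polynomial in $N$.

**Theorem 2.** *Suppose that all clients assigned to helper $i$ have $p_{ij}=p$ and $p'_{ij}=p'$, with $p+p'>0$. Then a timetable of period less than $\Lambda_i+2(p+p')$ can be computed in polynomial time.*

*Proof.* Let $s=p+p'$, $N=\lceil\Lambda_i/s\rceil+1$, $P=sN$, and $\delta_j=\lceil\ell_j/s\rceil$. The helper has $n<N$ clients. We choose distinct $x_j\in\mathbb Z_N$ with distinct sums $x_j+\delta_j$. If $N\ge2n$, a greedy choice works. Otherwise, we pad the list of the $\delta_j$ to $N$ entries with sum zero and apply Hall's theorem.

Set $u_j=sx_j$ and $v_j=s(x_j+\delta_j)+p$. The resulting intervals are disjoint modulo $P$. The inequalities (2) hold because $\ell_j\le s\delta_j<\ell_j+s$ and $P\ge\lambda_{ij}+s$. ∎

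In particular, the unit-task instances that are strongly NP-hard for one batch [1], [6] have timetables of period at most $\Lambda^\star+3$. This argument does not extend to different lengths, since padding them to a common value can lose a constant fraction of the helper's time.

## IV. Weighted Pairs: Rounding and Correction

In this section, we prove the combinatorial statement behind our timetables. A *pair* $j$ has two weights $a_j,b_j\in[0,1]$ and an offset $\alpha_j\in\mathbb R/\mathbb Z$. Placing it at $\theta_j\in\mathbb R/\mathbb Z$ puts weight $a_j$ at $\theta_j$ and weight $b_j$ at $\theta_j+\alpha_j$. All data are rational.

**Theorem 3.** *Consider $n$ pairs of total weight $W>0$, and let $\gamma=\sum_j|a_j-b_j|/W$. In polynomial time, the pairs can be placed so that every arc, of any length $\beta\in[0,1]$, carries weight $\beta W\pm O(\kappa(\gamma,W))$.*

The proof first spreads each pair over a short arc so that the total weight is almost uniform. It then rounds this fractional solution, with an error that is logarithmic in the length of the arcs.

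By exchanging the two weights and negating the offset, we may assume that $a_j\ge b_j$. We call $a_j$ the *heavy* weight and $b_j$ the *light* weight, and we discard pairs with $a_j=0$.

We work on a cycle of $N$ cells, with integer offsets $\delta_j\in\{0,\dots,N-1\}$. A *placement* $f$ gives each pair $j$ a finitely supported probability distribution $f_j$ on $\mathbb Z$. It has *width at most $t$* if each support lies within $t$ consecutive integers, and it is *integral* if each support is a single point. The load of cell $z\in\mathbb Z$ is

$$L_f(z)=\sum_j\sum_x f_j(x)\big(a_j[x\equiv z]+b_j[x+\delta_j\equiv z]\big),$$

where congruences are modulo $N$. For a function $L$ on $\mathbb Z$ and a finite interval $K$ of integers, we write $L(K)=\sum_{z\in K}L(z)$.

### A. Rounding a Placement

**Lemma 1.** *There is a constant $C_0$ such that the following holds. Given a placement $f$ and an integer $2\le t\le N$, one can compute an integral placement $g$ such that $|L_g(K)-L_f(K)|\le C_0\log t$ holds*

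- *(a) for every interval $K$ of at most $t$ integers, and*
- *(b) for every interval $K$, if $f$ has width at most $t$.*

*The running time is polynomial in $N$ and the input size.*

*Proof.* For a placement $g$, define

$$D_g(z)=\sum_j\sum_xg_j(x)\Big(a_j\Big\lfloor\frac{z-x}N\Big\rfloor+b_j\Big\lfloor\frac{z-x-\delta_j}N\Big\rfloor\Big).$$

Then $D_g(z)-D_g(z-1)=L_g(z)$, and $D_g-D_f$ has period $N$.

Choose integers $0=z_0<\dots<z_q=N$ with $t\le z_i-z_{i-1}<2t$. *Block* $i$ consists of the cells in $(z_{i-1},z_i]$, and block indices are cyclic. Block $i$ has a set $Q_i$ of *checkpoints*, initially $\{z_{i-1},\dots,z_i\}$.

*The procedure.* Start with $g=f$. In each iteration, consider the polytope of placements $g'$ whose supports are contained in those of $g$ and that satisfy $D_{g'}(z)=D_f(z)$ at every current checkpoint. This polytope contains $g$. Replace $g$ by one of its vertices.

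Call a pair *unsettled* if its support has at least two points. For each support point $x$ of an unsettled pair $j$, put one *mark* on cell $x$ and one on cell $x+\delta_j$, modulo $N$. Let $m=\sum_i|Q_i|$. A vertex has at most $n+m$ positive entries. Hence the unsettled pairs have at most $2m$ support points in total, and there are at most $4m$ marks.

If $m=0$, then $g$ is integral and we stop. Otherwise, by averaging, there is an $i$ with $Q_i\ne\emptyset$ such that blocks $i$ and $i+1$ together contain at most $8|Q_i|$ marks. There are two cases.

- If $|Q_i|=h\ge2$, form $\lfloor h/2\rfloor\ge h/3$ disjoint couples $z<z'$ of consecutive elements of $Q_i$. The intervals $(z,z']$ are disjoint subsets of block $i$, so at least half of them contain at most 48 marks. For each such couple, delete $z'$ from $Q_i$. This *thinning* leaves $Q_i$ non-empty and reduces its size to at most $5h/6$.
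- If $|Q_i|=1$, delete its last element, which we denote by $z_i^\star$.

Every iteration but the last deletes a checkpoint, so there are $O(N)$ iterations. Each solves a linear program whose coefficients are determined by the input.

*The error.* Let $E=D_g-D_f$ for the final $g$. Suppose that a thinning deletes $z'$ and keeps its partner $z$. At that moment, the load of $(z,z']$ is the same as under $f$. Afterwards, only the terms of this load that correspond to marks can change, each by at most 1. Thus $|E(z')-E(z)|\le48$. Each $Q_i$ is thinned at most $\log_{6/5}(2t)$ times. Following partners until we reach $z_i^\star$ gives

$$|E(z)-E(z_i^\star)|\le48\log_{6/5}(2t)\qquad\text{for all } z_{i-1}\le z\le z_i.\tag{4}$$

The error on an interval $(y,y']$ equals $E(y')-E(y)$. An interval of at most $t$ cells splits into at most two intervals, each within a translate of a block by a multiple of $N$. Hence (4) proves (a).

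For (b), consider the moment at which $z=z_i^\star$ is deleted. At that moment $D_g(z)=D_f(z)$. The heavy term of pair $j$ in $D_g(z)$ can change later only if $\lfloor(z-x)/N\rfloor$ is not constant on the current support of $j$. In that case, the support contains points $x\le z+cN<x'$ for some integer $c$. Since $x'-x<t$, the mark on cell $x'$ lies in block $i$ or $i+1$. Since $t\le N$, the floor takes only two consecutive values on the support, so the term changes by at most 1.

The same argument applies to the light terms, with $x+\delta_j$ in place of $x$. The two blocks contain at most 8 marks, so $|E(z_i^\star)|\le8$. Together with (4), this proves (b). ∎

### B. Filling a Nearly Uniform Target

The next lemma is the key step. Pairs with unequal weights can reproduce any nearly uniform load, while each of them stays within a short interval.

We sort the pairs by offset and lay out their heavy weights over $k$ laps of the cycle. The light weights then appear in the same order and cover $k+1$ laps. Adjusting the heavy weights to remove an error also moves the light weights, which creates a new error. If every ratio $b_j/a_j$ is less than $k/(k+1)$, the new error is smaller than the old one.

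**Lemma 2.** *Let $k\ge4$ be an integer and $\varepsilon=1/k$. Consider pairs of total weight $W>0$ with $b_j\le(1-4\varepsilon)a_j$ for all $j$, and let $w=W/N$. Let $\rho:\mathbb Z\to\mathbb Q$ have period $N$ and mean $w$, with $|\rho(z)-w|\le\varepsilon w$ for all $z$. Then there is a placement $f$ of width at most $k^2/w+2$ such that $|L_f(K)-\rho(K)|\le1$ for every interval $K$. It can be computed in time polynomial in $k$, $N$, and the input size.*

*Proof.* Number the pairs so that $\delta_1\le\dots\le\delta_n$. Let $s_j=a_1+\dots+a_j$ and $H=s_n$, so that $W/2\le H\le W$. Extend the indices to $\mathbb Z$ by repeating the weights and setting

$$s_{j+n}=s_j+H,\qquad\delta_{j+n}=\delta_j+N.$$

The sequence $(\delta_j)$ remains non-decreasing. Let $\varphi$ be the continuous function with $\varphi(0)=0$ and slope $b_j/a_j$ on $[s_{j-1},s_j]$. It is non-decreasing and $(1-4\varepsilon)$-Lipschitz, and $\varphi(s+H)=\varphi(s)+W-H$.

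Let $\mathcal F$ be the set of functions $F:\mathbb Z\to\mathbb R$ such that, for all $x$,

$$F(x+N)=F(x)+H/k,\qquad\varepsilon^2w\le F(x)-F(x-1)\le\varepsilon(1+\varepsilon)w.$$

This set contains $F_0(x)=Hx/(kN)$.

*The placement defined by $F$.* For $F\in\mathcal F$ and $s\in(s_{j-1},s_j]$, let

$$\xi(s)=\min\{x:F(x)\ge s\},\qquad\eta(s)=\xi(s)+\delta_j.$$

For $1\le j\le n$, let $f_j$ be the distribution of $\xi(s)$ when $s$ is uniform in $(s_{j-1},s_j]$. Thus an element $ds$ of $(0,H]$ puts heavy weight $ds$ on cell $\xi(s)$ and light weight $d\varphi(s)$ on cell $\eta(s)$.

If $x<x'$ lie in the support of $f_j$, then $F(x'-1)-F(x)<a_j\le1$. The lower bound on the increments of $F$ shows that $f$ has width at most $k^2/w+2$.

*Its load.* Define

$$S_F(y)=\max_{j\in\mathbb Z}\ \min\{s_j,\ F(y-\delta_j)\}.\tag{5}$$

The maximum exists because the terms tend to $-\infty$ in both directions. We claim that $\eta(s)\le y$ if and only if $s\le S_F(y)$.

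Let $s\in(s_{j-1},s_j]$. The inequality $\eta(s)\le y$ means that $s\le F(y-\delta_j)$, which implies $s\le S_F(y)$. Conversely, suppose that $s\le\min\{s_l,F(y-\delta_l)\}$ for some $l$. Then $l\ge j$, so $\delta_l\ge\delta_j$ and $s\le F(y-\delta_j)$. This proves the claim.

We have $\xi(s+H)=\xi(s)+kN$. Hence each $s\in(0,H]$ with $\xi(s)\equiv z$ has exactly one translate by a multiple of $H$ at which $\xi$ lies in $\{z,z+N,\dots,z+(k-1)N\}$. The increments of $F$ have period $N$, so the heavy load of cell $z$ is $k(F(z)-F(z-1))$.

Similarly, $\eta(s+H)=\eta(s)+(k+1)N$. By the claim, the light load of cell $z$ is $\Gamma_F(z)-\Gamma_F(z-1)$, where

$$\Gamma_F(y)=\sum_{c=0}^{k}\varphi\big(S_F(y+cN)\big).$$

Define $R$ by $R(0)=0$ and $R(z)-R(z-1)=\rho(z)$, and set

$$\Phi F=(R-\Gamma_F)/k.$$

The increments of $kF+\Gamma_F-R=k(F-\Phi F)$ are exactly $L_f-\rho$. Therefore, for every interval $K$,

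$$|L_f(K)-\rho(K)|\le2k\,\|F-\Phi F\|_\infty.\tag{6}$$

It remains to find an approximate fixed point of $\Phi$ in $\mathcal F$.

*The map $\Phi$ preserves $\mathcal F$.* Replacing $j$ by $j+n$ in (5) gives $S_F(y+(k+1)N)=S_F(y)+H$. Hence $\Gamma_F(y+N)=\Gamma_F(y)+W-H$, and so $\Phi F(y+N)=\Phi F(y)+H/k$.

The right-hand side of (5) is monotone in the values of $F$, and changes by at most $d$ if each value changes by at most $d$. Consequently, the increments of $S_F$ lie in $[0,\varepsilon(1+\varepsilon)w]$. Those of $\Gamma_F$ are therefore non-negative and at most

$$(k+1)(1-4\varepsilon)\,\varepsilon(1+\varepsilon)w=(1+\varepsilon)^2(1-4\varepsilon)w\le(1-2\varepsilon)w.$$

Since $(1-\varepsilon)w\le\rho\le(1+\varepsilon)w$, the increments of $\Phi F$ lie in $[\varepsilon^2w,\varepsilon(1+\varepsilon)w]$. Thus $\Phi F\in\mathcal F$.

*The map $\Phi$ is a contraction.* The difference of two functions $F,F'\in\mathcal F$ is periodic, and (5) gives $\|S_F-S_{F'}\|_\infty\le\|F-F'\|_\infty$. Hence

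$$\|\Phi F-\Phi F'\|_\infty\le\frac{k+1}k(1-4\varepsilon)\|F-F'\|_\infty\le(1-3\varepsilon)\|F-F'\|_\infty.$$

By (5), $S_{F_0}(0)=0$, so $0\le S_{F_0}\le H$ on $[0,(k+1)N]$. On $[0,N]$, it follows that $0\le\Gamma_{F_0}\le(k+1)W$, while $kF_0$ and $R$ lie in $[0,W]$. Thus $\|F_0-\Phi F_0\|_\infty\le2W$. After $O(k\log(2+kW))$ applications of $\Phi$ to $F_0$, the right-hand side of (6) is at most 1.

Finally, each iterate is specified by $N$ values and stays within $O(kW)$ of $F_0$. The maximum in (5) can be found by binary search, as $s_j$ increases and $F(y-\delta_j)$ does not. Each application of $\Phi$ multiplies a common denominator of the values by a fixed integer of polynomial bit length. The running time is therefore polynomial. ∎

### C. Combining the Two Steps

*Proof of Theorem 3.* If $W\le2$, any positions will do. Otherwise, let $N=\lceil W\rceil$ and $\delta_j=\lfloor N\alpha_j\rfloor$, taking $\alpha_j\in[0,1)$. Then $1/2\le W/N\le1$ and $N\le2n$. It suffices to find an integral placement $g$ with

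$$\big|L_g(K)-|K|\,W/N\big|=O(\kappa(\gamma,W))\quad\text{for every interval }K.\tag{7}$$

Indeed, identify cell $z$ with $[z/N,(z+1)/N)$, and place pair $j$ at $x_j/N$, where $x_j$ is its support point. Both weights lie in the cells to which $g$ charges them. An arc of length $\beta$ contains at least $\beta N-2$ consecutive cells and is covered by at most $\beta N+2$, so the error grows by at most 2.

If $\gamma>0$, let $k=\lceil8/\gamma\rceil$ and $t=C_1k^3$. Here $C_1$ is a fixed positive integer, large enough that $C_0(\log t)/t\le2/k^2$ for every $k\ge8$.

Suppose first that $\gamma=0$ or $t>N$. Spread every pair uniformly over $\{1,\dots,N\}$, so that every cell has load $W/N$. Lemma 1(b) with width $N$ gives error $O(\log N)$, which proves (7) in this case.

Now suppose that $t\le N$. Call pair $j$ *lopsided* if $b_j\le(1-4/k)a_j$. Every other pair has $a_j-b_j\le\gamma a_j/2$. The lopsided pairs thus account for at least half of $\sum_j(a_j-b_j)=\gamma W$. In particular, their total weight $W'$ satisfies

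$$w:=W'/N\ge\gamma/4\ge2/k.$$

We place the other pairs first. Spread them uniformly over $\{1,\dots,N\}$, and apply Lemma 1(a) to obtain positions $x_j$. Then spread each of these pairs uniformly over $\{x_j,\dots,x_j+t-1\}$. The resulting load $L(z)$ is the average load of $t$ consecutive cells under the integral placement. Hence

$$\Big|L(z)-\frac{W-W'}N\Big|\le\frac{C_0\log t}t\le\frac2{k^2}\le\frac wk.$$

The remaining load $\rho(z)=W/N-L(z)$ has mean $w$ and satisfies $|\rho(z)-w|\le w/k$. Apply Lemma 2 to the lopsided pairs with this target. Their width is at most $k^3/2+2\le t$.

Together, the two groups form a placement of width at most $t$ whose load on every interval $K$ is within 1 of $|K|\,W/N$. Lemma 1(b) rounds it with error $O(\log t)$. Since $t=O(1/\gamma^3)$ and $t\le N$, this proves (7). All steps take polynomial time because $k\le t\le N\le2n$. ∎

## V. SL-ROUND: Timetables and Approximability

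We now turn evenly spread pairs into a timetable. The points serve as nominal arrival times, and the helper processes its tasks in their order. Theorem 3 bounds the length of the resulting queue.

**Theorem 4.** *For every assignment and every helper $i$ with $W_i>0$, a timetable of period $\Lambda_i+O(p_{\max}\,\kappa(\gamma_i,J))$ can be computed in polynomial time.*

*Proof.* Let the helper have $n$ clients, and give client $j$ the weights $p_{ij}/p_{\max}$ and $p'_{ij}/p_{\max}$. Their total is at most $2J$, and their imbalance is $\gamma_i$. Let $U=O(\kappa(\gamma_i,J))$ be an integer upper bound on the error in Theorem 3. This bound does not depend on the offsets, so we may define

$$\Delta=p_{\max}U+1,\qquad P=\Lambda_i+2\Delta,\qquad\alpha_j=(\ell_j+\Delta)/P.$$

Apply Theorem 3 to obtain positions $\theta_j\in[0,1)$, and let $x_j=\lfloor\theta_jP\rfloor$. For every $c\in\mathbb Z$, give client $j$ a T2 with *nominal time* $x_j+cP$ and a T4 with nominal time $x_j+\ell_j+\Delta+cP$.

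Let $\tau\le\tau'$ be integers. The tasks with nominal times in $[\tau,\tau']$ correspond to the points in $[\tau/P,(\tau'+1)/P)$. This interval consists of some full turns of the circle and one arc. Since $W_i\le P$, the total length of these tasks is at most

$$(\tau'-\tau+1)\,W_i/P+p_{\max}U\le\tau'-\tau+\Delta.\tag{8}$$

Index all tasks by $e\in\mathbb Z$ in order of nominal time, breaking ties in the same way in every period. Let $\nu_e$ be the nominal time of task $e$ and $\pi_e$ its length. Start task $e$ at

$$\sigma_e=\max_{d\le e}\ (\nu_d+\pi_d+\dots+\pi_{e-1}).\tag{9}$$

Replacing $d$ by $d-2n$ changes a term by $W_i-P\le0$, so the maximum is attained among the last $2n$ indices. We have $\sigma_{e+2n}=\sigma_e+P$ and $\sigma_{e+1}\ge\sigma_e+\pi_e$. Thus the start times are periodic, and no two tasks overlap.

Clearly $\sigma_e\ge\nu_e$. Applying (8) to $[\nu_d,\nu_e]$, where $d$ attains the maximum in (9), gives $\sigma_e+\pi_e\le\nu_e+\Delta$. Therefore, the T2 of client $j$ runs within $[x_j,x_j+\Delta]$, and its T4 runs within $[x_j+\ell_j+\Delta,\ x_j+\ell_j+2\Delta]$. This gives the first inequality of (2). The second follows from $\ell_j+r'_j+r_j+2\Delta\le P$. ∎

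Theorem 4 reduces the choice of an assignment to minimizing $\Lambda(Y)$. For an integer $T$, let $\mathrm{LP}(T)$ have a variable $y_{ij}\ge0$ for each edge with $\lambda_{ij}\le T$, and the constraints

$$\sum_iy_{ij}=1\ \ (j\in\mathcal J),\qquad\sum_jy_{ij}\le M_i,\quad\sum_j(p_{ij}+p'_{ij})\,y_{ij}\le T\ \ (i\in\mathcal I).$$

We use the following property of the rounding of Shmoys and Tardos [14]. Given a fractional assignment $y$ and non-negative job sizes, it finds in polynomial time an integral assignment within the support of $y$. Machine $i$ receives at most $\lceil\sum_jy_{ij}\rceil$ jobs, and its load exceeds its fractional load by at most the largest job size.

> **Algorithm 1:** Assignment and timetables for SL-ROUND
>
> 1. By binary search, find the least integer $T$ for which $\mathrm{LP}(T)$ is feasible.
> 2. Round a solution as in [14], with sizes $p_{ij}+p'_{ij}$, to obtain $Y$.
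> 3. For each helper with $W_i>0$, compute nominal times using Theorem 3 and start times using (9).
> 4. Return $Y$ and the timetables, to be repeated for $B$ batches.

Let $\gamma_{\min}$ be the minimum of $|p_{ij}-p'_{ij}|/(p_{ij}+p'_{ij})$ over all edges with $p_{ij}+p'_{ij}>0$.

**Theorem 5.** *Algorithm 1 runs in polynomial time. It returns a feasible assignment and non-preemptive timetables whose makespan, for every $B$, is at most*

$$\Big(1+\frac1B\Big)\mathrm{OPT}_B+O\big(B\,p_{\max}\,\kappa(\gamma_{\min},J)\big).$$

*In particular, the additive term is $O(Bp_{\max})$ if $\gamma_{\min}$ is bounded below by a positive constant.*

*Proof.* An assignment attaining $\Lambda^\star$ is a solution of $\mathrm{LP}(\Lambda^\star)$, so $T\le\Lambda^\star$. The assignment $Y$ is feasible because the capacities $M_i$ are integers. It uses only edges with $\lambda_{ij}\le T$, and its loads are at most $T+2p_{\max}$. Hence $\Lambda(Y)\le\Lambda^\star+2p_{\max}$.

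Every helper with $W_i>0$ has $\gamma_i\ge\gamma_{\min}$. By Theorem 4, all periods are at most $P=\Lambda^\star+O(p_{\max}\,\kappa(\gamma_{\min},J))$, so these helpers' clients finish by time $(B+1)P$. The clients of the other helpers never wait and finish by time $BT$. The bound now follows from (1). Each step takes polynomial time, and the timetables do not depend on $B$. ∎

Theorem 4 makes no assumption about memory. It therefore also applies when clients have different memory demands, as in GENSL-MAKESPAN [1]. There, finding a feasible assignment is NP-hard [1]. However, any feasible assignment that minimizes $\Lambda(Y)$, for example one found by an integer programming solver, yields the makespan guarantee of Theorem 5.

## VI. Conclusion and Future Work

For a fixed assignment and identical batches, the busiest helper and the slowest client determine the long-run time per batch up to an additive $O(p_{\max}\log J)$. When forward and backward times differ by a factor bounded away from 1, the additive term is $O(p_{\max})$, and this order cannot be improved. By contrast, completing each batch before any client starts the next can nearly double the training time.

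The main open question is whether the overhead is $O(p_{\max})$ on all instances. The remaining case has task lengths that vary between clients, while most of the load comes from clients with nearly equal forward and backward times. There the contraction in Lemma 2 is lost, and Hall's theorem does not apply. Our constants are also large, and we have not evaluated the timetables experimentally. Finally, it would be interesting to allow clients to change helpers between batches, in which case (1) is no longer a lower bound.
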